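# Optimal Proximal Point Rates for Finding a Common Zero of a Finite Family of $n$-Cyclically Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many resolvent evaluations a deterministic method needs in order to approximate a common zero of $k$ maximal monotone operators on an infinite-dimensional real Hilbert space. Suppose that the operators are $n$-cyclically monotone, that they have a common zero, and that the resolvent parameters are bounded. Then the optimal worst-case residual after $N$ evaluations is of order $N^{-(1-1/n)}$ for $k\ge2$, and of order $N^{-(2-2/n)}$ for $k=1$. Relative to the initial distance, the constants depend only on $n$ and $k$. Thus every order $n\ge 3$ of cyclic monotonicity gives a polynomial acceleration, with no linearity or smoothness assumed. We prove this for a larger class of sectorial operators, and we find the sharp dependence on the size of the resolvent parameters. A variant of the algorithm gives a necessary and sufficient condition for such operators to have a common zero, and converges strongly to the nearest one when they do.

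*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* Maximal monotone operator, Cyclic monotonicity, Proximal point algorithm, Common zero, Optimal rate.

## 1. Introduction

Let $A_1,\dots,A_k$ be maximal monotone operators on a real Hilbert space $H$, with resolvents $J^{A_i}_\beta=(I+\beta A_i)^{-1}$, and consider the problem

$$\text{find } x\in F:=A_1^{-1}(0)\cap\dots\cap A_k^{-1}(0).\tag{1.1}$$

For normal cones this is the feasibility problem of von Neumann and Bregman [9]. In 2012, Boikanyo and Morosanu [8] obtained strong convergence for two operators by pulling every proximal step towards an anchor $u$. In 2019, Tahernia, Moradi and Jafari [24] extended this to $k$ operators. They also tested whether $F\neq\emptyset$ by letting the resolvent parameters tend to infinity. These results give no rate, and they do not show what is gained from large parameters.

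Rates are well understood for one operator in two extreme cases. For a general maximal monotone operator, $N$ proximal steps give a residual $\|x-J_\beta^Ax\|$ of order $N^{-1/2}$ [11]. Anchoring improves this to $N^{-1}$ [14, 17], which is optimal [23, 26]. For a subdifferential, the order $N^{-2}$ is attainable [12, 15]. Applied to the mean of the resolvents, these methods solve (1.1) at the rates $N^{-1/2}$ and $N^{-1}$, respectively.

The classical scale between the two cases is that of $n$-cyclically monotone operators [2, 4, 5]. The case $n=2$ is monotonicity, and subdifferentials are the maximal monotone operators that are $n$-cyclically monotone for every $n$. For linear problems, and locally for smooth ones, the shape of the spectrum is known to govern polynomial acceleration [3, 21]. For nonlinear operators and $3\le n<\infty$, we know of no earlier global residual bound with a better exponent than the one for $n=2$.

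In this paper, we find the optimal rates on the whole scale. Call $x$ a *$(\delta,\varepsilon)$-common zero* if, for each $i$, there are $y_i\in H$ and $g_i\in A_i(y_i)$ with

$$\|y_i-x\|\le\delta,\qquad \|g_i\|\le\varepsilon .$$

Let $H$ be infinite-dimensional, let $k\ge2$, and let the operators be $n$-cyclically monotone with $\operatorname{dist}(u,F)\le R$. For $\delta\le R/4$, we show that the number of resolvent evaluations with parameters at most $\beta$ that a deterministic method needs to find such a point is

$$\frac R\delta+\left(\frac{R^2}{\beta\,\delta\,\varepsilon}\right)^{\frac{n}{2n-2}},\tag{1.2}$$

up to factors depending only on $n$ and $k$. In particular, the optimal residual is of order $N^{-(1-1/n)}$. For one operator we show that it is of order $N^{-(2-2/n)}$. For $3$-cyclically monotone operators, the exponents $1/2$ and $1$ therefore become $2/3$ and $4/3$.

The main step is Lemma 3.1. It turns a condition on the tangent planes of the graph into an inequality for arbitrary square summable sequences in the graph, and it loses no angle at low frequencies. The inequality is a multiplier in the sense of Zames and Falb [27]; see also [16, 19, 22]. We combine it with the weights of discrete fractional integration [18], and with a recursion modelled on the multigrid W-cycle [13] and on recursive regularization [1]. The lower bounds use the resisting oracle method [20].

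## 2. Preliminaries

We write $G(A)$ for the graph of an operator $A$ and $P_F$ for the metric projection onto $F$. If $A$ is maximal monotone, its Yosida approximation $A_\eta=\eta^{-1}(I-J^A_\eta)$ is monotone and $\eta^{-1}$-Lipschitzian, and $A_\eta(y+\eta g)=g$ if and only if $(y,g)\in G(A)$. For an integer $n\geq 2$, the operator $A$ is *$n$-cyclically monotone* if

$$\sum_{j=1}^n\langle g_j,y_j-y_{j+1}\rangle\ge0\qquad\text{whenever }(y_j,g_j)\in G(A),\quad y_{n+1}=y_1 .$$

The inner product is extended to the complexification of $H$, linearly in its first argument. Lipschitzian maps from open subsets of $\mathbb R^2$ into a Hilbert space are differentiable almost everywhere [7]. For two such maps $y,g$, put

$$\Omega(y,g)=\langle\partial_1g+i\partial_2g,\ \partial_1y+i\partial_2y\rangle .$$

Let $\Sigma_\theta=\{re^{it}:r\ge0,\ |t|\le\theta\}$. For $0<\theta\le\pi/2$, we call a maximal monotone operator $A$ *$\theta$-sectorial* if

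$$\Omega(y,g)\in\Sigma_\theta\quad\text{almost everywhere}\tag{2.1}$$

for every Lipschitzian map $(y,g)$ from an open subset of $\mathbb R^2$ into $G(A)$. Every maximal monotone operator is $\pi/2$-sectorial. Throughout the paper,

$$a=2-\frac{2\theta}{\pi}\in[1,2),\qquad \varphi=\frac\pi2-\theta .$$

The letters $c,C$ denote positive constants that depend only on $\theta$ and may change from line to line. For a square summable sequence $(y_t)_{t\in\mathbb Z}$, we put $\hat y(\xi)=\sum_ty_te^{-it\xi}$.

A *method with $N$ calls* starts from a given point $u$. At step $t=1,\dots,N$, it chooses an index $i_t$, a parameter $\beta_t>0$ and a point $x_t\in H$, and receives $J^{A_{i_t}}_{\beta_t}x_t$. It then returns a point. All its choices are arbitrary deterministic functions of the earlier answers.

We shall use four lemmas.

**Lemma 2.1** ([6])**.** *Let $A$ be maximal monotone and $(y_j,g_j)\in G(A)$. If $y_j$ converges weakly to $y$ and $g_j$ converges strongly to $g$, then $(y,g)\in G(A)$.*

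**Lemma 2.2** (Minty's theorem, see [6])**.** *Let $A$ be maximal monotone, and let $\Lambda$ be a bounded, self-adjoint, positive and invertible operator. Put*

$$|(y,g)|_\Lambda^2=\|\Lambda^{-1/2}y\|^2+\|\Lambda^{1/2}g\|^2 .$$

*For each $v$ there is a unique $\Pi_\Lambda(v)=(y,g)\in G(A)$ with $y+\Lambda g=v$, and*

$$|\Pi_\Lambda(v)-\Pi_\Lambda(v')|_\Lambda\le\|\Lambda^{-1/2}(v-v')\|.\tag{2.2}$$

This is the usual statement for the operator $\Lambda^{1/2}A\Lambda^{1/2}$. We also note that every pair $(y,g)$ satisfies

$$\|\Lambda^{-1/2}(y+\Lambda g)\|\le\sqrt2\,|(y,g)|_\Lambda .\tag{2.3}$$

**Lemma 2.3** (a special case of [24, Theorem 3.2])**.** *Let $A_1,\dots,A_k$ be maximal monotone, $\beta>0$ and $\alpha_j=1/(j+3)$. Put*

$$T_j^ix=\alpha_ju+\alpha_jx+(1-2\alpha_j)J_\beta^{A_i}x,\qquad u_0=u,\qquad u_{j+1}=T_j^k\cdots T_j^1u_j .$$

*If $F\ne\emptyset$, then $(u_j)$ converges strongly to $P_Fu$.*

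The last lemma is Asplund's computation for linear operators [2], applied to tangent planes.

**Lemma 2.4.**

(i) *An $n$-cyclically monotone, maximal monotone operator is $\pi/n$-sectorial.*

(ii) *Let $L$ be a linear, possibly unbounded, maximal monotone operator whose complexification satisfies $\langle Lx,x\rangle\in\Sigma_\theta$ on its domain. Then $x\mapsto L(x-p)$ is $\theta$-sectorial for every $p\in H$. If $\theta=\pi/n$, it is also $n$-cyclically monotone.*

*Proof.* (i) We may assume that $n\ge3$. Take a point at which $(y,g)$ is differentiable. Apply cyclic monotonicity to the values of $(y,g)$ at the vertices of a regular $n$-gon of radius $r$ centred there, in both orientations. The cyclic sum does not change when a constant is subtracted from $g$. Dividing by $nr^2/2$ and letting $r\to0$, we get

$$\Big(1-\cos\frac{2\pi}n\Big)\operatorname{Re}\Omega\pm\sin\frac{2\pi}n\,\operatorname{Im}\Omega\ge0 .$$

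This means that $\Omega\in\Sigma_{\pi/n}$.

(ii) The graph of $L$ is a closed subspace. Hence $\partial_lg=L\partial_ly$ for $l=1,2$, which gives (2.1). If $y_j-p=\sum_{l=0}^{n-1}e^{2\pi ijl/n}v_l$, the cyclic sum equals

$$n\sum_{l=1}^{n-1}(1-e^{-2\pi il/n})\langle Lv_l,v_l\rangle .$$

The first factor of each term lies in $\Sigma_{\pi/2-\pi/n}$. For $\theta=\pi/n$, each term therefore has nonnegative real part. □

In particular, subdifferentials of proper lower semicontinuous convex functions are $\theta$-sectorial for every $\theta$. Another example is $\partial f+K^*BK$, where $K$ is bounded and linear, and $B$ is $\mu$-strongly monotone and $\ell$-Lipschitzian with $\mu<\ell$. Here one may take $\cos\theta=\mu/\ell$. Indeed, the contribution of $K^*BK$ to $\Omega$ has real part at least $\mu\|K(\partial_1y+i\partial_2y)\|^2$, and modulus at most $\ell\|K(\partial_1y+i\partial_2y)\|^2$.

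Section 3 treats $\theta$-sectorial operators. The results announced in the introduction correspond to $\theta=\pi/n$, that is, to $a=2-2/n$.

## 3. Main Results

We begin with the inequality on which the algorithm rests. Put

$$M(\xi)=|\xi|\sin\theta+i\xi\cos\theta,\qquad \sigma_l(\xi)=\Big(\frac{2\sin(\xi/2)}{\xi+2\pi l}\Big)^2,$$

and recall that $\sum_{l\in\mathbb Z}\sigma_l(\xi)=1$. Define

$$m(\xi)=\sum_{l\in\mathbb Z}\sigma_l(\xi)\,\frac{M(\xi+2\pi l)}{1+M(\xi+2\pi l)} .\tag{3.1}$$

**Lemma 3.1.** *Let $A$ be $\theta$-sectorial with $0\in A(0)$. If $(y_t,g_t)\in G(A)$ for $t\in\mathbb Z$, and both sequences are square summable, then*

$$\operatorname{Re}\int_{-\pi}^{\pi}m(\xi)\,\langle\hat y(\xi),\hat g(\xi)\rangle\,d\xi\ge0 .\tag{3.2}$$

*Proof.* Let $|D|$ and $\mathcal M$ be the Fourier multipliers on $L^2(\mathbb R;H)$ with symbols $|\xi|$ and $M(\xi)$. Thus $\mathcal Mz=\sin\theta\,|D|z+\cos\theta\,z'$. Fix $\eta>0$. We first prove that

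$$\int_{\mathbb R}\langle A_\eta z,\mathcal Mz\rangle\,dt\ge0\qquad\text{for all }z\in W^{1,2}(\mathbb R;H).\tag{3.3}$$

Since $A_\eta$ is Lipschitzian and $A_\eta0=0$, the integral is continuous in $z\in W^{1,2}$. So we may assume that the Fourier transform of $z$ has compact support not containing $0$.

Let $X(\cdot,r)=e^{-r|D|}z$ be the harmonic extension of $z$ to the half-plane $r>0$. The map $X$ and all its derivatives are bounded and square integrable. The map $W=A_\eta\circ X$ is Lipschitzian, and it is square integrable together with its first derivatives. Since $(X-\eta W,W)$ takes values in $G(A)$, we have almost everywhere

$$\Omega(X,W)=\Omega(X-\eta W,W)+\eta\big(\|\partial_1W\|^2+\|\partial_2W\|^2\big)\in\Sigma_\theta .$$

Now integrate by parts on the half-plane. Using $\Delta X=0$ and $\partial_2X(\cdot,0)=-|D|z$, we obtain

$$\iint\operatorname{Re}\Omega(X,W)=\iint\big(\langle\partial_1W,\partial_1X\rangle+\langle\partial_2W,\partial_2X\rangle\big)=\int_{\mathbb R}\langle A_\eta z,|D|z\rangle\,dt .$$

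The mixed derivatives of $X$ cancel in the imaginary part, so

$$\iint\operatorname{Im}\Omega(X,W)=\iint\big(\langle\partial_2W,\partial_1X\rangle-\langle\partial_1W,\partial_2X\rangle\big)=-\int_{\mathbb R}\langle A_\eta z,z'\rangle\,dt .$$

Every $\Omega\in\Sigma_\theta$ satisfies $\sin\theta\operatorname{Re}\Omega-\cos\theta\operatorname{Im}\Omega\ge0$. This proves (3.3).

Next let $x\in L^2(\mathbb R;H)$. Since $|1+M(\xi)|\ge\max\{1,|\xi|\}$, the function $z=(I+\mathcal M)^{-1}x$ belongs to $W^{1,2}$. Also $x-z=\mathcal Mz$. By the monotonicity of $A_\eta$ and (3.3),

$$\int_{\mathbb R}\langle A_\eta x,\mathcal M(I+\mathcal M)^{-1}x\rangle\,dt=\int_{\mathbb R}\langle A_\eta x,x-z\rangle\,dt\ge\int_{\mathbb R}\langle A_\eta z,x-z\rangle\,dt\ge0 .$$

Take for $x$ the step function equal to $y_t+\eta g_t$ on $[t-\frac12,t+\frac12)$. Then $A_\eta x=g_t$ on that interval. Let $\eta\to0$ and apply Plancherel's theorem. The step function with values $y_t$ has Fourier transform $\hat y(\xi)\,2\sin(\xi/2)/\xi$, and similarly for $g_t$. Splitting $\mathbb R$ into periods of $\hat y$ and $\hat g$ gives (3.2). □

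We now choose filters that match $m$. Fix $\gamma\in(0,1)$, depending only on $\theta$, so small that

$$\min\{2\varphi,2\pi\xi\}\le\Big(a-\frac\theta\pi\Big)\arctan\frac{\xi}{2\gamma}\qquad\text{for all }\xi>0.\tag{3.4}$$

Such a $\gamma$ exists. The right side is increasing and concave in $\xi$, so it is enough to have (3.4) at $\xi=\varphi/\pi$. This holds for small $\gamma$, because $(a-\theta/\pi)\pi/2=\pi-3\theta/2>2\varphi$.

For $0<\rho\le1$, put

$$\zeta_\rho(z)=\frac{1-(1-\gamma\rho)z}{1-(1-\gamma)z}.$$

Then $\zeta_\rho(0)=1$ and $\zeta_\rho(1)=\rho$. The principal real powers of $\zeta_\rho$ are analytic on a neighbourhood of the closed unit disc and have real Taylor coefficients.

**Lemma 3.2.** *Let $0<\rho\le1$, $-a\le b\le2-a$ and $0<|\xi|\le\pi$. Put $U=(\zeta_\rho(e^{-i\xi})/\rho)^b$ and $\kappa=\min\{|\xi|,\rho\}$. Then $\operatorname{Re}m\ge0$, $|m|\le2|\xi|$, and*

$$\operatorname{Re}(mU)\ge c\,\kappa|U|,\tag{3.5}$$

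$$c\,(1+|\xi|/\rho)^{-2}\le|U|\le C(1+|\xi|/\rho),\tag{3.6}$$

$$|U-1|^2\le C(\xi/\rho)^2|U|,\qquad \rho\,(|U|-\operatorname{Re}U)\le C\kappa|U|.\tag{3.7}$$

*Proof.* By symmetry and continuity we may assume that $0<\xi<\pi$. Then $M(\xi)=\xi e^{i\varphi}$.

Each fraction $M/(1+M)$ in (3.1) lies in $\Sigma_\varphi$ and has modulus at most $1$. Moreover, $\sigma_0\ge\max\{4/\pi^2,\,1-\xi^2/12\}$. Hence $m\in\Sigma_\varphi$, and

$$\frac{4\,\xi\sin\theta}{\pi^2(1+\pi)^2}\le\operatorname{Re}m\le|m|\le2\xi,\qquad |m-M|\le\xi^2+2(1-\sigma_0)\le\frac76\xi^2 .$$

The last inequality gives $\varphi-\arg m\le2\xi$ for $\xi\le1/2$. For $\xi\ge1/2$ we have $2\varphi\le2\pi\xi$. Therefore

$$0\le\varphi-\arg m\le\min\{2\varphi,2\pi\xi\}.\tag{3.8}$$

Put $\tau=\tan(\xi/2)$ and $\zeta=\zeta_\rho(e^{-i\xi})$. Then

$$\zeta=\frac{\gamma\rho+i(2-\gamma\rho)\tau}{\gamma+i(2-\gamma)\tau}.$$

So $|\zeta|\ge\rho$ and $\arg\zeta=\pi/2-\chi\ge0$, where

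$$\chi=\arctan\frac{\gamma\rho}{(2-\gamma\rho)\tau}+\arctan\frac{(2-\gamma)\tau}{\gamma}.$$

Using the first term for $\xi\le\pi/2$ and the second for $\xi\ge\pi/2$, we get $\chi\ge c\min\{1,\rho/\xi\}$. The second term also gives $\chi\ge\arctan(\xi/(2\gamma))$. By (3.4) and (3.8), it follows that $\arg m\ge\varphi-(a-\theta/\pi)\chi$. Consequently,

$$\arg m+b\arg\zeta\le\varphi+(2-a)\Big(\frac\pi2-\chi\Big)=\frac\pi2-\frac{2\theta}\pi\chi,$$

$$\arg m+b\arg\zeta\ge\varphi-\Big(a-\frac\theta\pi\Big)\chi-a\Big(\frac\pi2-\chi\Big)=-\frac\pi2+\frac\theta\pi\chi .$$

Thus $\operatorname{Re}(mU)\ge|m||U|\sin(\theta\chi/\pi)$, which gives (3.5).

Finally, the identity

$$\zeta_\rho(z)-\rho=\frac{(1-\rho)(1-z)}{1-(1-\gamma)z}$$

shows that $|\zeta/\rho-1|\le\xi/(\gamma\rho)$. Since $|\zeta/\rho|\ge1$ and $-2\le b\le1$, we get (3.6).

If $\xi\le\rho$, the segment from $1$ to $\zeta/\rho$ lies in the set $\{\operatorname{Re}z\ge0,\ 2^{-1/2}\le|z|\le1+1/\gamma\}$. The derivative of $z^b$ is bounded there, so $|U-1|\le C\xi/\rho$. Together with $|U|\ge c$ and $|U|-\operatorname{Re}U\le2|U-1|$, this gives (3.7). If $\xi\ge\rho$, then (3.7) follows from (3.6), from $|U-1|^2\le2|U|^2+2$, and from $|U|-\operatorname{Re}U\le2|U|$. □

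We can now describe the algorithm. Let $A_1,\dots,A_k$ be $\theta$-sectorial. Equip $\mathbf H=H^k$ with the inner product $k^{-1}\sum_i\langle y^i,g^i\rangle$. The operator $\mathbf A=A_1\times\dots\times A_k$ is $\theta$-sectorial on $\mathbf H$, because $\Sigma_\theta$ is a convex cone. Let $P$ be the orthogonal projection of $\mathbf H$ onto its diagonal, and let $Q=I-P$.

Fix $\beta>0$ and $s\in[0,1]$. One evaluation of $J_\beta^{\mathbf A}$, called a *round*, consists of one call to each $J^{A_i}_\beta$. For $0<\rho\le1$, define operators $V_l$ and $\Lambda$ by

$$\sum_{l\ge0}V_lz^l=\beta\big(\zeta_\rho(z)^{-a}P+\zeta_\rho(z)^{2s-a}Q\big),\qquad \Lambda=\beta\big(\rho^{-a}P+\rho^{2s-a}Q\big).\tag{3.9}$$

Both exponents lie in $[-a,2-a]$, and $V_0=\beta I$. Fix once and for all a $C^2$ function $h:\mathbb R\to[0,1]$ that vanishes outside $[0,3]$ and equals $1$ on $[1,2]$.

Let $v\in\mathbf H$, a point $\tilde w=(\tilde y,\tilde g)\in G(\mathbf A)$ and an integer $T\ge2$ be given. Generate $(y_t,g_t)\in G(\mathbf A)$, for $t=1,\dots,2T$, by

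$$y_t-\tilde y+\sum_{l=0}^{t-1}V_l(g_{t-l}-\tilde g)=h(t/T)\,(v-\tilde y-\Lambda\tilde g).\tag{3.10}$$

This equation prescribes $y_t+\beta g_t$ in terms of earlier iterates, so each step costs one round. Let $\omega_t$ be proportional to $\min\{t-T,2T-t\}$ for $T\le t\le2T$ and zero otherwise, with $\sum_t\omega_t=1$. The result of the run is

$$\bar w=(\bar y,\bar g),\qquad \bar g=\sum_t\omega_tg_t,\qquad \bar y=v-\Lambda\bar g .\tag{3.11}$$

**Lemma 3.3.** *If $\rho T\ge1$, then*

$$|\bar w-\Pi_\Lambda(v)|_\Lambda\le C(\rho T)^{-1/2}\,|\tilde w-\Pi_\Lambda(v)|_\Lambda .$$

*Proof.* For the analysis, continue (3.10) for all $t\ge1$, and put $(y_t,g_t)=\tilde w$ for $t\le0$. Set

$$Y_t=\Lambda^{-1/2}(y_t-\tilde y),\qquad Z_t=\Lambda^{1/2}(g_t-\tilde g),\qquad r=\Lambda^{-1/2}(v-\tilde y-\Lambda\tilde g).$$

This change of variables maps $G(\mathbf A)$ onto a $\theta$-sectorial graph $\mathcal G$ containing $(0,0)$. With $h_t=h(t/T)$, equation (3.10) becomes

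$$Y_t+(U*Z)_t=h_tr,\qquad (Y_t,Z_t)\in\mathcal G .\tag{3.12}$$

On each of the subspaces $P\mathbf H$ and $Q\mathbf H$, the symbol $U$ of the convolution is a scalar function as in Lemma 3.2. In integrals of vectors below, the sign $\int$ denotes integration over $[-\pi,\pi]$ together with summation over these two components.

*Step 1: $Z$ is square summable.* We use the homotopy argument of [19]. Let $U_0=\beta\Lambda^{-1}$ be the constant coefficient of $U$, and put $U_\lambda=(1-\lambda)U_0+\lambda U$ for $0\le\lambda\le1$. For any input $f$ supported in $t\ge1$, consider the system

$$Y+U_\lambda*Z=f,\qquad (Y_t,Z_t)\in\mathcal G .$$

It has a unique solution vanishing for $t\le0$, and $Z_t$ depends only on $f_1,\dots,f_t$.

By (3.5) and (3.7), there is $c_1>0$ with $\operatorname{Re}((m+c_1\rho)U)\ge c_1\rho|U|$. The same inequality holds for $U_0$, since $\operatorname{Re}m\geq0$. Hence $\operatorname{Re}((m+c_1\rho)U_\lambda)$ has a positive lower bound independent of $\lambda$ and $\xi$. If $f$ and $Z$ are square summable, then so is $Y$, and Lemma 3.1 and monotonicity give

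$$\operatorname{Re}\int(m+c_1\rho)\langle\hat f-U_\lambda\hat Z,\hat Z\rangle\ge0 .$$

Therefore $\|Z\|_{\ell^2}\le K\|f\|_{\ell^2}$, where $K$ may depend on $\rho$ but not on $\lambda$.

Call $\lambda$ good if every square summable input produces a square summable $Z$. The value $0$ is good, because then $\langle U_0Z_t,Z_t\rangle\le\langle f_t,Z_t\rangle$. Suppose that $\lambda$ is good. Truncating the input shows that $\|Z\|_{\ell^2[1,t]}\le K\|f\|_{\ell^2[1,t]}$ for every input and every $t$. A solution for $\lambda'$ with input $f$ is a solution for $\lambda$ with input $f-(\lambda'-\lambda)(U-U_0)*Z$. So it satisfies

$$\|Z\|_{\ell^2[1,t]}\le K\|f\|_{\ell^2}+K|\lambda'-\lambda|\,\|U-U_0\|_\infty\|Z\|_{\ell^2[1,t]} .$$

Thus every $\lambda'$ within a fixed distance of a good value is good. Hence $\lambda=1$ is good.

*Step 2: an energy estimate.* Estimating the finite differences of $(h_t)$ gives

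$$\int\xi^{2j}|\hat h|^2\le CT^{1-2j}\qquad(j=0,1,2),$$

and so $\int|\xi||\hat h|^2\le C$. By Lemma 3.2,

$$\frac{|m|^2}{\kappa|U|}\le C|\xi|\Big(1+\frac{|\xi|}\rho\Big)^3\le C\Big(|\xi|+\frac{\xi^4}{\rho^3}\Big).$$

Now apply Lemma 3.1 to (3.12). By (3.5), the Cauchy-Schwarz inequality and $\rho T\ge1$,

$$c\int\kappa|U|\|\hat Z\|^2\le\int|m||\hat h|\|r\|\|\hat Z\|\le C\|r\|\Big(\int\kappa|U|\|\hat Z\|^2\Big)^{1/2}.$$

Therefore

$$\int\kappa|U|\|\hat Z\|^2\le C\|r\|^2.\tag{3.13}$$

*Step 3: comparison with exact solutions.* Let $(Y^\circ_t,Z^\circ_t)$ be the point of $\mathcal G$ with $Y_t^\circ+Z_t^\circ=h_tr$. By (2.2), we have $\|Z^\circ_t\|\le h_t\|r\|$ and $\|Z^\circ_{t+1}-Z^\circ_t\|\le|h_{t+1}-h_t|\|r\|$. Hence

$$\int\xi^2\|\hat Z^\circ\|^2\le\frac CT\|r\|^2,\qquad \int\kappa|U|\|\hat Z^\circ\|^2\le C\int|\xi|\|\hat Z^\circ\|^2\le C\|r\|^2,\tag{3.14}$$

where we used (3.6).

Put $E=Z-Z^\circ$. Then $\hat Y-\hat Y^\circ=-U\hat E-(U-1)\hat Z^\circ$. Since $\langle Y_t-Y^\circ_t,E_t\rangle\ge0$ for every $t$, the first inequality of (3.7) gives

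$$\int\operatorname{Re}U\,\|\hat E\|^2\le\int|U-1|\|\hat Z^\circ\|\|\hat E\|\le\frac12\int|U|\|\hat E\|^2+\frac C{\rho^2}\int\xi^2\|\hat Z^\circ\|^2 .$$

Combining this with the second inequality of (3.7), and then with (3.13) and (3.14), we get

$$\int|U|\|\hat E\|^2\le\frac C\rho\int\kappa|U|\|\hat E\|^2+\frac{C\|r\|^2}{\rho^2T}\le\frac C\rho\|r\|^2 .\tag{3.15}$$

*Step 4: averaging.* The weights satisfy $\int|\hat\omega|^2\le C/T$ and $\int\xi^2|\hat\omega|^2\le C/T^3$. By (3.6), (3.15) and the Cauchy-Schwarz inequality,

$$\Big\|\sum_t\omega_tE_t\Big\|^2\le C\int\Big(1+\frac{|\xi|}{\rho}\Big)^2|\hat\omega|^2\cdot\int|U|\|\hat E\|^2\le\frac{C\|r\|^2}{\rho T}.$$

Write $\Pi_\Lambda(v)=(y^*,g^*)$. On the support of $\omega$ we have $h_t=1$, and so $E_t=\Lambda^{1/2}(g_t-g^*)$. Since $\bar y-y^*=-\Lambda(\bar g-g^*)$, it follows that

$$|\bar w-\Pi_\Lambda(v)|_\Lambda=\sqrt2\,\Big\|\sum_t\omega_tE_t\Big\| .$$

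Finally, $\|r\|\le\sqrt2\,|\tilde w-\Pi_\Lambda(v)|_\Lambda$ by (2.3). □

The average $\bar w$ need not lie in the graph. We return to the graph by a recursion over scales. Let $\Lambda_j$, $\Pi_j$ and $|\cdot|_j$ correspond to $\rho=4^{-j}$ in (3.9). The norms $|\cdot|_j$ and $|\cdot|_{j-1}$ differ by a factor of at most $4$. Put $q=1/64$. By Lemma 3.3, there is an integer $T_0\ge2$, depending only on $\theta$, such that a run with $\rho=4^{-j}$ and $T=4^jT_0$ gives

$$|\bar w-\Pi_j(v)|_j\le q^2\,|\tilde w-\Pi_j(v)|_j .\tag{3.16}$$

For $v\in\mathbf H$ and $\tilde w\in G(\mathbf A)$, define $S_j(v,\tilde w)\in G(\mathbf A)$ as follows. Put $S_0(v,\tilde w)=\Pi_0(v)$; this costs one round, since $\Lambda_0=\beta I$. For $j\ge1$, compute $\bar w$ by (3.10) and (3.11) with $\rho=4^{-j}$ and $T=4^jT_0$, and put

$$v'=\bar y+\Lambda_{j-1}\bar g,\qquad S_j(v,\tilde w)=S_{j-1}\big(v',S_{j-1}(v',\tilde w)\big).\tag{3.17}$$

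**Lemma 3.4.** *The computation of $S_j(v,\tilde w)$ takes at most $4^{j+1}T_0$ rounds, and*

$$|S_j(v,\tilde w)-\Pi_j(v)|_j\le q\,|\tilde w-\Pi_j(v)|_j .$$

*Proof.* Both statements are clear for $j=0$. Assume them for $j-1$. The number of rounds is then at most $2\cdot4^jT_0+2\cdot4^jT_0$.

Put $w^*=(y^*,g^*)=\Pi_j(v)$, $w'=\Pi_{j-1}(v')$ and $e=|\tilde w-w^*|_j$. Since $w^*=\Pi_{j-1}(y^*+\Lambda_{j-1}g^*)$, the inequalities (2.2), (2.3) and (3.16) give

$$|w'-w^*|_{j-1}\le\sqrt2\,|\bar w-w^*|_{j-1}\le6q^2e .$$

Hence $|\tilde w-w'|_{j-1}\le5e$. Applying the induction hypothesis twice, we get $|S_j(v,\tilde w)-w'|_{j-1}\le5q^2e$. Therefore

$$|S_j(v,\tilde w)-w^*|_j\le4(5+6)q^2e\le qe . \qquad\square$$

Given an anchor $u\in H$, put $\mathbf u=(u,\dots,u)$. Our algorithm is

$$w_0=\Pi_0(\mathbf u),\qquad w_j=S_j(\mathbf u,w_{j-1}),\quad j\ge1 .\tag{3.18}$$

The point $w_j$ consists of pairs $(y_j^i,g_j^i)\in G(A_i)$, $i=1,\dots,k$. We set

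$$x_j=\frac1k\sum_{i=1}^ky^i_j,\qquad \delta_j^2=\frac1k\sum_{i=1}^k\|y_j^i-x_j\|^2,\qquad \varepsilon_j^2=\frac1k\sum_{i=1}^k\|g_j^i\|^2 .\tag{3.19}$$

**Theorem 3.5.** *Let $A_1,\dots,A_k$ be $\theta$-sectorial, and let $u\in H$, $\beta>0$ and $s\in[0,1]$. Put $N_j=4^j$. Then $w_j$ is computed in at most $CN_j$ rounds, and for every $p\in F$,*

$$\|x_j-p\|^2+N_j^{2s}\,\delta_j^2+\beta^2N_j^{2(a-s)}\,\varepsilon_j^2\le4\|u-p\|^2 .\tag{3.20}$$

*Proof.* The number of rounds follows from Lemma 3.4.

Let $p\in F$, $\mathbf p=(p,\dots,p)$ and $w_p=(\mathbf p,0)$. Then $w_p=\Pi_j(\mathbf p)$ for every $j$. By (2.2),

$$|\Pi_j(\mathbf u)-w_p|_j\le d_j:=(\beta N_j^a)^{-1/2}\|u-p\| .$$

We claim that $|w_j-w_p|_j\le2d_j$. This holds for $j=0$. If it holds for $j-1$, then $|w_{j-1}-w_p|_j\le8d_{j-1}\le32d_j$. Lemma 3.4 now gives

$$|w_j-w_p|_j\le d_j+q\,|w_{j-1}-\Pi_j(\mathbf u)|_j\le(1+33q)\,d_j\le2d_j ,$$

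which proves the claim.

Since $\Lambda_j=\beta N_j^aP+\beta N_j^{a-2s}Q$, we have, with $g=(g_j^1,\dots,g_j^k)$,

$$\beta N_j^a\,|w_j-w_p|_j^2=\|x_j-p\|^2+N_j^{2s}\delta_j^2+\beta^2N_j^{2a}\|Pg\|^2+\beta^2N_j^{2a-2s}\|Qg\|^2 .$$

As $s\ge0$, the right side is at least the left side of (3.20). This completes the proof. □

The next theorem shows that no deterministic method does better, even if it chooses its resolvent parameters adaptively.

**Theorem 3.6.** *Let $H$ be infinite-dimensional, let $R,\varepsilon,\Theta>0$, and let $0<\delta\le R/4$. Consider a method with $N$ calls whose parameters always satisfy $\sum_t\beta_t^{1/a}\le\Theta$. Assume that it returns a $(\delta,\varepsilon)$-common zero for all $\theta$-sectorial $A_1,\dots,A_k$ with $\operatorname{dist}(u,F)\le R$. Then*

(i) *$\varepsilon\,\Theta^a\ge R/64$;*

(ii) *if $k\ge2$, then $\delta\,\varepsilon\,\Theta^a\ge R^2\sin^2\theta/512$;*

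(iii) *if $k\ge2$, then $N\ge R/(4\delta)$.*

*For $\theta=\pi/n$, it is enough that the method succeed on $n$-cyclically monotone, maximal monotone operators.*

*Proof.* We may assume that $u=0$.

*Step 1: reduction to linear spans.* Let $B_1,\dots,B_k$ be maximal monotone operators on a separable Hilbert space $H_0$, with a common zero $p$ of norm $R$. We run the method while constructing subspaces $K_t\subset H_0$ and linear isometries $\Phi_t:K_t\to H$, starting from $K_0=\{0\}$.

When the method queries $(i_t,\beta_t,x_t)$, put

$$x_t'=\Phi_{t-1}^*x_t\in K_{t-1},\qquad v_t=J^{B_{i_t}}_{\beta_t}x_t',\qquad K_t=K_{t-1}+\mathbb Rv_t .\tag{3.21}$$

Extend $\Phi_{t-1}$ to $\Phi_t$ so that the image of $K_t\ominus K_{t-1}$ is orthogonal to $x_1,\dots,x_t$. Give the answer $x_t+\Phi_t(v_t-x_t')$. When the method returns its output, extend $\Phi_N$ to an isometry $\Phi:H_0\to H$ so that $\Phi(K_N^\perp)$ is orthogonal to all queries and to the output.

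Then $\Phi^*x_t=x_t'$ for all $t$. The operators $A_i=\Phi B_i\Phi^*$ are maximal monotone, with

$$J_\beta^{A_i}x=x+\Phi(J_\beta^{B_i}\Phi^*x-\Phi^*x),$$

so all the answers were correct for them. They inherit sectoriality and $n$-cyclic monotonicity from the $B_i$, and they have the common zero $\Phi p$. Also, $\Phi^*$ maps their $(\delta,\varepsilon)$-common zeros to those of the $B_i$.

Hence, if the $B_i$ belong to the class in question, $K_N$ contains a $(\delta,\varepsilon)$-common zero $x$ of $B_1,\dots,B_k$. In both examples below we take $B_i=0$ for $i\ge3$.

*Step 2: proof of (i) and (ii).* Put

$$\rho=\frac1{4\Theta},\qquad \mu=\rho^a,\qquad d=\frac{\varepsilon}{2\delta}.$$

Let $\nu$ be the probability measure $\rho\,dt/(\pi(\rho^2+t^2))$ on the imaginary axis $z=it$. Regard the complex space $X=L^2(\nu)$ as a real Hilbert space. On the imaginary axis, the principal power satisfies $-z^a=|z|^ae^{\mp i\theta}$. On $H_0=X\oplus X$, define, with its natural domain,

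$$L(f,f')=\big((\mu-z^a)f,\ \ d\,f'+2\sin\theta\,\sqrt{\mu d}\,f\big).$$

We check the hypothesis of Lemma 2.4(ii) by splitting $L$ into two parts.

- Multiplication by $-z^a$ acts pointwise as a nonnegative multiple of a plane rotation through the angle $\mp\theta$. Its complexification therefore has numerical range in $\Sigma_\theta$.
- The complexified form of the remaining part is the sum of $e=\mu\|f\|^2+d\|f'\|^2$ and a number of modulus at most $2\sin\theta\sqrt{\mu d}\,\|f\|\|f'\|\le e\sin\theta$. This sum also lies in $\Sigma_\theta$.

Moreover, $I+L$ is onto, because it is triangular and $|1+\mu-z^a|\ge1$. So $L$ is maximal monotone.

Let $p=(R,0)$, where $R$ denotes the constant function. Let $B_1=L(\cdot-p)$. If $k\ge2$, let $B_2$ be the normal cone of $X\oplus\{0\}$. By Lemma 2.4, these operators belong to the required class.

For $y\in H_0$, let $f_y$ be the first component of $y-p$. The resolvent $J_{\beta_t}^{B_1}$ divides $f_y$ by $1+\beta_t(\mu-z^a)$, and the other resolvents do not change $f_y$. This divisor equals $1$ at $z=\rho$. It has exactly one zero in the closed right half-plane, namely the simple zero

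$$z_t=(\mu+1/\beta_t)^{1/a}>\rho .$$

Put

$$b_t(z)=\prod_{l=1}^t\frac{z_l-z}{z_l+z}.$$

Let $\mathcal F_t$ be the set of $f\in X$ for which $fb_t$ has a bounded continuous extension to the closed right half-plane that is analytic inside and takes the value $-Rb_t(\rho)$ at $\rho$. These sets are affine and increase with $t$, and $\mathcal F_0$ contains $f_0=-R$. Division by $1+\beta_t(\mu-z^a)$ maps $\mathcal F_{t-1}$ into $\mathcal F_t$. Since $K_t$ is the affine hull of $K_{t-1}$ and $v_t$, induction shows that $f_y\in\mathcal F_t$ for all $y\in K_t$.

Now $|b_N|=1$ on the imaginary axis. For the point $x$ of Step 1, Poisson's formula gives

$$\|f_x\|\ge\Big|\int f_xb_N\,d\nu\Big|=R\prod_{t=1}^N\frac{z_t-\rho}{z_t+\rho}\ge R\Big(1-2\rho\sum_{t=1}^N\beta_t^{1/a}\Big)\ge\frac R2 .$$

There is a point $p+(f,f')$ within $\delta$ of $x$ such that $\|L(f,f')\|\le\varepsilon$. It satisfies $\|f\|\ge R/4$. Since $|\mu-z^a|\ge\mu$, the first component of $L(f,f')$ gives $\varepsilon\ge\mu R/4$. As $\mu\ge\Theta^{-a}/16$, this proves (i).

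If $k\ge2$, then $x$ is also within $\delta$ of $X\oplus\{0\}$, so $\|f'\|\le2\delta$. The second component gives

$$2\sin\theta\,\sqrt{\mu d}\;\frac R4\le\varepsilon+2d\delta=2\varepsilon .$$

Hence $\delta\varepsilon\ge\mu R^2\sin^2\theta/32$, which proves (ii).

*Step 3: proof of (iii).* We use the standard chain example; compare [25]. In $H_0=\mathbb R^{N+1}$, with $r=R/\sqrt{N+1}$, let $B_1$ and $B_2$ be the normal cones of

$$C_1=\{y:\ y^1=r,\ y^2=y^3,\ y^4=y^5,\dots\},\qquad C_2=\{y:\ y^1=y^2,\ y^3=y^4,\dots\}.$$

Their common zero is $(r,\dots,r)$. By (3.21), $K_t$ is contained in the span of the first $t$ coordinate vectors. So $x^{N+1}=0$, and the Cauchy-Schwarz inequality gives

$$\frac{r^2}{N+1}\le(r-x^1)^2+\sum_{l=1}^N(x^l-x^{l+1})^2\le2\sum_{i=1}^2\operatorname{dist}(x,C_i)^2\le4\delta^2 .$$

Thus $N\ge R/(2\delta)-1\ge R/(4\delta)$. □

We now combine the two bounds. The symbol $\asymp$ means equality up to factors depending only on $\theta$ and $k$.

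**Theorem 3.7.** *Let $H$ be infinite-dimensional. Consider all $\theta$-sectorial $A_1,\dots,A_k$ with $\operatorname{dist}(u,F)\le R$, and all deterministic methods whose resolvent parameters are at most $\beta$.*

(i) *If $k\ge2$, $0<\delta\le R/4$ and $\varepsilon>0$, then the least number of calls that guarantees a $(\delta,\varepsilon)$-common zero is*

$$\asymp\ \frac R\delta+\Big(\frac{R^2}{\beta\delta\varepsilon}\Big)^{1/a}.$$

(ii) *The best worst-case value of $\max_i\|x-J_\beta^{A_i}x\|$ at the output $x$ of a method with $N\ge1$ calls is*

$$\asymp RN^{-a/2}\quad\text{if }k\ge2,\qquad\qquad \asymp RN^{-a}\quad\text{if }k=1 .$$

*The same statements hold for $n$-cyclically monotone, maximal monotone operators, with $a=2-2/n$.*

*Proof.* (i) The lower bound is Theorem 3.6 with $\Theta=N\beta^{1/a}$. For the upper bound, take the least $j$ such that

$$N_j\ge\max\Big\{\frac{2\sqrt k\,R}{\delta},\ \Big(\frac{4kR^2}{\beta\delta\varepsilon}\Big)^{1/a}\Big\},$$

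and choose $s\in(0,1]$ with $N_j^s=2\sqrt k\,R/\delta$. By (3.20) with $p=P_Fu$, we have $\sqrt k\,\delta_j\le\delta$ and $\sqrt k\,\varepsilon_j\le\varepsilon$. So $x_j$ is a $(\delta,\varepsilon)$-common zero. It is found with at most $CkN_j$ calls.

(ii) If the residual at $x$ is at most $\delta$, then $x$ is a $(\delta,\delta/\beta)$-common zero. So either $\delta>R/4$, or Theorem 3.6 applies with $\Theta=N\beta^{1/a}$. Both cases give the lower bounds.

Conversely, $I-J_\beta^{A_i}$ is nonexpansive, so for $(y,g)\in G(A_i)$ we have

$$\|x-J_\beta^{A_i}x\|\le\|x-y\|+2\beta\|g\| .$$

Apply Theorem 3.5 with the largest $j$ that $N$ calls allow. Take $s=a/2$ if $k\ge2$. Take $s=0$ if $k=1$, in which case $\delta_j=0$. If $N<k$, return $u$, whose residual is at most $R$.

The last assertion follows from Lemma 2.4(i) and the last assertion of Theorem 3.6. □

Part (i) measures what large parameters achieve. For example, take $R=1$, $\delta=\varepsilon\le1/4$ and $k\ge2$ operators that are $n$-cyclically monotone. Then $O(1/\varepsilon)$ calls suffice exactly when parameters of order $\varepsilon^{-2/n}$ are allowed, and larger parameters do not improve this order.

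Finally, we return to the existence question of [24]. Here a fixed parameter is enough. We let the iteration of that paper supply the anchors.

**Theorem 3.8.** *Let $A_1,\dots,A_k$ be $\theta$-sectorial, and let $u\in H$, $\beta>0$ and $0<s<1$. Let $(u_j)$ be the sequence of Lemma 2.3. For each $j$, run (3.18) up to level $j$ with the anchor $u_j$, and let $x_j,\delta_j,\varepsilon_j$ be the resulting quantities (3.19). Put*

$$\Gamma_j=\Big(\|x_j-u\|^2+N_j^{2s}\delta_j^2+\beta^2N_j^{2(a-s)}\varepsilon_j^2\Big)^{1/2}.$$

*Then $\Gamma_0,\dots,\Gamma_j$ are computed in at most $CN_j$ rounds, and the following statements hold.*

(i) *If $F=\emptyset$, then $\Gamma_j\to\infty$.*

(ii) *If $F\ne\emptyset$, then $(x_j)$ converges strongly to $P_Fu$, $\Gamma_j\to\operatorname{dist}(u,F)$, $\delta_j=o(N_j^{-s})$ and $\varepsilon_j=o(N_j^{s-a})$.*

*In particular, $F\neq\emptyset$ if and only if $(\Gamma_j)$ is bounded.*

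*Proof.* The number of rounds follows from Theorem 3.5 by summing a geometric series.

Suppose that $(\Gamma_j)$ has a bounded subsequence. Along it, $(x_j)$ is bounded, and $\delta_j,\varepsilon_j\to0$ because $0<s<a$. A further subsequence of $(x_j)$ converges weakly to some $z$. Along that subsequence, $y_j^i$ converges weakly to $z$ and $g_j^i\to0$, for each $i$. By Lemma 2.1, $z\in F$. This proves (i).

If $F\ne\emptyset$, then $u_j\to p:=P_Fu$ by Lemma 2.3. By (3.20),

$$\|x_j-p\|^2+N_j^{2s}\delta_j^2+\beta^2N_j^{2(a-s)}\varepsilon_j^2\le4\|u_j-p\|^2\to0,$$

and (ii) follows. □

## 4. Conclusions

We have determined, up to factors depending on $\theta$ and $k$, the deterministic resolvent complexity of the common zero problem for $\theta$-sectorial operators in infinite-dimensional Hilbert spaces. For $n$-cyclically monotone operators and bounded parameters, the optimal residual exponent is $1-1/n$ for two or more operators and $2-2/n$ for one. The lower bounds come from operators with affine graphs, so nonlinearity costs only a constant factor.

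The algorithm needs an upper bound for $\theta$, uses exact resolvents, and stores the history of each run of (3.10). We have not optimized its constants, and our estimates are not uniform as $\theta\to0$. It would be interesting to find a version that adapts to an unknown angle, and to treat error sequences such as those in [8, 24].

## References

1. Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst., 31 (2018).
2. E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., 18, Part 1 (1970), pp. 1-9.
3. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, Proc. Mach. Learn. Res., 108 (2020).
4. J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137-150.
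5. S. Bartz, H.H. Bauschke, J.M. Borwein, S. Reich, and X. Wang, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal., 66 (2007), pp. 1198-1223.
6. H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.
7. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence, 2000.
8. O.A. Boikanyo and G. Morosanu, *A contraction proximal point algorithm with two monotone operators*, Nonlinear Anal., 75 (2012), pp. 5686-5692.
9. L.M. Bregman, *The method of successive projection for finding a common point of convex sets*, Sov. Math. Dokl., 6 (1965), pp. 688-692.
10. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973. (The passage from $\mathcal M$ to $\mathcal M(I+\mathcal M)^{-1}$ in Lemma 3.1 is a standard device of this theory.)
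11. H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329-345.
12. O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., 2 (1992), pp. 649-664.
13. W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, Berlin, 1985.
14. D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57-87.
15. J. Lee, C. Park, and E.K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*, Adv. Neural Inf. Process. Syst., 34 (2021).
16. L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57-95.
17. F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405-418.
18. C. Lubich, *Discretized fractional calculus*, SIAM J. Math. Anal., 17 (1986), pp. 704-719.
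19. A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42 (1997), pp. 819-830.
20. A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153-175.
21. O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.
22. O. Nevanlinna and F. Odeh, *Multiplier techniques for linear multistep methods*, Numer. Funct. Anal. Optim., 3 (1981), pp. 377-423.
23. J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. Mach. Learn. Res., 162 (2022).
24. M. Tahernia, S. Moradi, and S. Jafari, *A proximal point algorithm for finding a common zero of a finite family of maximal monotone operators*, Sahand Commun. Math. Anal., 16 (2019), pp. 1-15.
25. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., 29 (2016).
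26. T. Yoon, E.K. Ryu, and B. Grimmer, *H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms*, arXiv:2511.14915, 2025.
27. G. Zames and P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89-108.
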